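# A SIGN-REVERSAL PROOF OF THE BUDGET THEOREM FOR PAIRWISE WORKFLOW POLICY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pairwise Workflow Policy Optimization (PWPO) trains a tool-using agent on the summed probability of two interchangeable execution orders. Its main theorem says that the resulting leave-one-out gradient is unbiased, is no noisier than the trajectory gradient, and saves computation exactly when the relative noise reduction exceeds a cost threshold. Existing proofs compute the covariance of a U-statistic or identify the law of a batch conditional on its pairs. We show that neither step is needed. Swapping one rollout reverses the sign of its probability-weighted score residual and leaves the advantages and the PWPO estimate unchanged. A finite sum therefore equals its own negative, which gives both equal means and the variance comparison. The proof covers the full theorem under its original assumptions and invokes no result from the PWPO paper or the variance-reduction literature.

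## 1 INTRODUCTION

A language agent can often issue two tool calls in either order and obtain the same outcome. The two transcripts earn the same reward but produce different policy gradients. PWPO (Anonymous, 2027) removes this difference by certifying a swap and differentiating the logarithm of the summed probability. Certification costs computation, and Theorem 1 of that paper determines when the cost is repaid.

The statistical content of the theorem is a comparison of two batch estimators. Each rollout's baseline contains the other rollouts' rewards, so the summands are dependent, and comparing their individual variances does not suffice. The original proof handles this dependence by computing both covariances through a Hoeffding decomposition. The same paper contains a shorter route in its Appendix D.1.3: condition on all the pairs in the batch and apply the Rao–Blackwell argument. This is the simplest earlier proof we know, and we take it as the benchmark.

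We ask whether the comparison can be read directly from the definition of the pair score. Clearing the denominator in that definition shows that two weighted residuals are opposite. Their contributions then cancel with all other rollouts held fixed, so the shared baselines need no separate treatment.

The paper provides the following:

- **One cancellation compares the estimators.** A change of variable in a finite sum gives equal means and an identity for the variance reduction (Section 4.3).
- **The full budget theorem follows.** Its two thresholds are instances of the same scalar equivalence (Section 4.4).
- **The exact risk formulas remain available.** The main proof does not use them, and Appendix A recovers them briefly.

The theorem and the estimator are due to Anonymous (2027). Our contribution is the proof.

## 2 RELATED WORK

**Marginalized policy gradients.** Variance reduction by conditioning goes back to Rao (1945) and Blackwell (1947). Fujita & Maeda (2018) and Eisenach et al. (2019) obtain such reductions by merging actions with the same effect, and Kool et al. (2020) average over the order of samples drawn without replacement. The closest work is Anonymous (2027), which treats certified swaps with shared baselines. The orthogonality we prove is the one underlying these results. We verify it without first identifying a conditional expectation.

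**Leave-one-out risk and computational cost.** Our calculation of the trajectory estimator's mean is the standard one (Williams, 1992; Kool et al., 2019). Zhou et al. (2026) analyze this estimator as a U-statistic (Hoeffding, 1948), and Gong et al. (2026) state its exact three-term risk. Han & Hu (2026) derive the fixed-task risk from the variance of a sample covariance. Ranking estimators by cost times variance is classical (Hammersley & Handscomb, 1964; Glynn & Whitt, 1992). We follow this cost accounting but do not evaluate either variance.

**Cancellation by symmetry.** Sign-reversing involutions are a standard way to evaluate sums (Benjamin & Quinn, 2008). Antisymmetry plays the same role in the method of exchangeable pairs (Stein, 1986; Chatterjee, 2007), and antithetic sampling is analyzed through even and odd parts (see Sanz-Alonso & Al-Ghattas, 2024). We borrow this device and use PWPO's own swap as the involution.

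## 3 PRELIMINARY EXAMPLE

**Which quantity changes sign?** Suppose two equivalent orders have probabilities $0.3$ and $0.1$ and scalar scores $1$ and $5$. PWPO assigns both the score $(0.3\cdot1+0.1\cdot5)/0.4=2$. The residuals $-1$ and $3$ are not opposite. After multiplication by their probabilities, however, they become $-0.3$ and $0.3$. They therefore cancel against any factor that is equal on the two orders, however that factor depends on the rest of the batch. Section 4 applies this observation to the advantages and to the PWPO estimate itself.

## 4 METHOD

**Overview.** Sections 4.1 and 4.2 restate the setting of Anonymous (2027). Sections 4.3 and 4.4 contain the entire proof. Gradients are taken in $\theta$ and evaluated at the sampling policy, and norms are Euclidean. The number of rollouts $N\ge2$ is fixed and mostly omitted from the notation.

### 4.1 ROLLOUTS AND CERTIFIED SWAPS

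**Sampling.** Given a task $x$, a rollout $z=(\tau,j)$ consists of a transcript $\tau$ and a randomly selected boundary $j$ between adjacent tool calls. If there is no such boundary, $j=0$. Token and call limits make the set of rollouts finite and independent of $\theta$. A rollout has probability

$$p(z)=p_\theta(\tau\mid x)\,\nu(j\mid m(\tau))>0,$$

where $p_\theta$ is differentiable, $m(\tau)$ counts calls, and the selector $\nu$ does not depend on $\theta$. The reward $R(z)=R_x(\tau)$ is also independent of $\theta$.

**Swapping.** If the certificate accepts, let $z'$ be $z$ with the two call–output blocks at $j$ exchanged and the label $j$ retained. Otherwise, or if $j=0$, let $z'=z$. The certificate does not depend on $\theta$ and tests the unordered pair of transcripts, so it accepts a swap exactly when it accepts the reverse swap. Exact certification preserves the reward. Thus

$$z''=z,\qquad R(z')=R(z). \tag{1}$$

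### 4.2 ESTIMATORS AND ASSUMPTIONS

**Scores.** The trajectory score and the PWPO score are

$$S_{\mathrm s}(z)=\frac{\nabla p(z)}{p(z)},\qquad S_{\mathrm p}(z)=\frac{\nabla p(z)+\nabla p(z')}{p(z)+p(z')}. \tag{2}$$

These are the gradients of the log-probability of $\tau$ and of its *cell*, the set containing $\tau$ and its certified alternative. Indeed, $z$ and $z'$ share the factor $\nu$, which cancels. When $z'=z$, the factor $2$ cancels too, so rejected swaps need no separate case.

**Blocks.** A block draws a task $x$ and then independent rollouts $z_1,\dots,z_N$ from $p$. For $e\in\{\mathrm s,\mathrm p\}$, it returns

$$G_e=\frac1N\sum_{i=1}^N A_iS_e(z_i),\qquad A_i=R(z_i)-\frac1{N-1}\sum_{k\ne i}R(z_k). \tag{3}$$

Let $J_x(\theta)=\sum_zR(z)p(z)$ and $g_x=\nabla J_x$. The target is $g=\nabla\,\mathbb E_xJ_x$. Write $V_e=\mathbb E\|G_e-g\|^2$ and $\Delta_N=V_{\mathrm s}-V_{\mathrm p}$.

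**Regularity.** Put $\mu_x=\mathbb E[R\mid x]$, $Y=R-\mu_x$, and $\sigma_x^2=\mathbb E[Y^2\mid x]$. We assume

$$g=\mathbb E_xg_x,\qquad \mathbb E\big[Y^2\|S_{\mathrm s}\|^2\big]<\infty,\qquad \mathbb E\big[\sigma_x^2\|S_{\mathrm s}\|^2\big]<\infty. \tag{4}$$

All three conditions are among the hypotheses of the original theorem (Anonymous, 2027, Appendix D.2). The task distribution is otherwise arbitrary.

These conditions give $V_{\mathrm s}<\infty$. Replacing $R$ by $Y$ leaves $A_i$ unchanged, so $G_{\mathrm s}$ is a fixed linear combination of the vectors $Y(z_k)S_{\mathrm s}(z_i)$. Their second moments are the two in Equation (4), for $k=i$ and $k\ne i$ respectively.

### 4.3 SIGN REVERSAL AND VARIANCE REDUCTION

**Proposition 1 (Block mean and error).** *Under Equations (1)–(4),*

$$\mathbb EG_{\mathrm s}=\mathbb EG_{\mathrm p}=g,\qquad V_{\mathrm s}=V_{\mathrm p}+\mathbb E\|G_{\mathrm s}-G_{\mathrm p}\|^2. \tag{5}$$

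*Proof.* Fix $x$ and set $\delta=p\,(S_{\mathrm s}-S_{\mathrm p})=\nabla p-p\,S_{\mathrm p}$. Since $S_{\mathrm p}(z')=S_{\mathrm p}(z)$, clearing the denominator in Equation (2) gives $\delta(z')=-\delta(z)$. Hence, for every real function $f$,

$$\mathbb E\big[f(G_{\mathrm p})(G_{\mathrm s}-G_{\mathrm p})\mid x\big]=\frac1N\sum_{i=1}^N\ \sum_{z_1,\dots,z_N}f(G_{\mathrm p})\,A_i\,\delta(z_i)\prod_{k\ne i}p(z_k)=0. \tag{6}$$

Each inner sum vanishes because the bijection $z_i\mapsto z_i'$ negates $\delta(z_i)$ and, preserving rewards and pair scores, fixes every other factor.

Take $f(G_{\mathrm p})$ to be each coordinate of $G_{\mathrm p}-g$. Then the cross term in $\|(G_{\mathrm p}-g)+(G_{\mathrm s}-G_{\mathrm p})\|^2$ has mean zero given $x$. Averaging over $x$ proves the second claim, and in particular $V_{\mathrm p}\le V_{\mathrm s}<\infty$.

Taking $f=1$ gives

$$\mathbb E[G_{\mathrm p}\mid x]=\mathbb E[G_{\mathrm s}\mid x]=\sum_z\big(R(z)-\mu_x\big)\nabla p(z)=g_x. \tag{7}$$

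Here summing over the other rollouts replaces each baseline by $\mu_x$, and $\sum_z\nabla p(z)=\nabla1=0$. Averaging over $x$ proves the first claim. □

### 4.4 EFFICIENCY UNDER A BUDGET

**Theorem 1 (Break-even rule; Anonymous, 2027, Theorem 1).** *Assume Equations (1)–(4), and let $c_e>0$ be the expected total cost of a block. Given an expected budget $\mathcal B$, fix $K_e=\lfloor\mathcal B/c_e\rfloor\ge1$ before sampling, and let $\widehat g_e$ be the mean of $K_e$ independent copies of $G_e$. Then $\mathbb E\widehat g_e=g$, $V_{\mathrm p}\le V_{\mathrm s}$, and*

$$\mathcal R_e:=\mathbb E\|\widehat g_e-g\|^2=\frac{V_e}{K_e},\qquad \lim_{\mathcal B\to\infty}\mathcal B\,\mathcal R_e=Q_e:=c_eV_e. \tag{8}$$

*If $V_{\mathrm s}>0$, then*

$$\mathcal R_{\mathrm p}<\mathcal R_{\mathrm s}\iff\frac{\Delta_N}{V_{\mathrm s}}>1-\frac{K_{\mathrm p}}{K_{\mathrm s}}. \tag{9}$$

*If also $c_{\mathrm p}=(1+\kappa_N)c_{\mathrm s}$ with $\kappa_N\ge0$, then*

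$$Q_{\mathrm p}<Q_{\mathrm s}\iff\frac{\Delta_N}{V_{\mathrm s}}>\frac{\kappa_N}{1+\kappa_N}, \tag{10}$$

*and either side of Equation (10) implies $\mathcal R_{\mathrm p}<\mathcal R_{\mathrm s}$ for every sufficiently large $\mathcal B$.*

*Proof.* Proposition 1 gives unbiasedness and $V_{\mathrm p}\le V_{\mathrm s}$. The block errors are independent and centered, so $\mathcal R_e=V_e/K_e$. The limit follows from $\mathcal B/K_e\to c_e$.

For every real $t$, the inequality $V_{\mathrm p}<tV_{\mathrm s}$ is equivalent to $\Delta_N/V_{\mathrm s}>1-t$. The choice $t=K_{\mathrm p}/K_{\mathrm s}$ gives Equation (9), and $t=1/(1+\kappa_N)$ gives Equation (10). Finally, $\mathcal B(\mathcal R_{\mathrm s}-\mathcal R_{\mathrm p})\to Q_{\mathrm s}-Q_{\mathrm p}$, so a positive limit makes the difference eventually positive. □

The expected expenditure is $K_ec_e\le\mathcal B$. As in the original statement, a block's cost may be correlated with its gradient.

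## 5 COMPARISON WITH EARLIER PROOFS

### 5.1 WHICH STEPS ARE REMOVED?

Table 1 compares the three routes to unbiasedness and $V_{\mathrm p}\le V_{\mathrm s}$. The subsequent budget arithmetic is the same in substance for all three.

Table 1: **Steps used to compare the estimators.** Locations refer to Anonymous (2027).

| Step | U-statistic route (D.2–D.3) | Conditioning route (§4.3, D.1.3) | This paper |
|---|---|---|---|
| Score-function formula for the mean | Yes | Yes | Yes |
| Law of a rollout given its cell | Yes | Yes | No |
| Pair score as a conditional expectation | Yes | Yes | No |
| Independence of rollouts given all $N$ cells | No | Yes | No |
| Tower property and covariance decomposition over cells | Yes | Yes | No |
| Hoeffding components and their overlaps | Yes | No | No |
| Exact block covariance | Yes | No | No |
| One sign change and one expanded square | No | No | Yes |

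The saving over the U-statistic route is large, since its three lemmas and its exact-risk theorem all drop out. The saving over the conditioning route is smaller, because that route is already short. It derives a conditional law, recognizes the pair score as a conditional mean, lifts this fact to the batch, and applies the law of total covariance. The role of these four steps is to equate the means and eliminate one cross term. Equation (6) does both directly from the definition of $S_{\mathrm p}$.

**Takeaway 1.** The comparison uses only that the swap undoes itself, preserves reward, and negates $\delta$.

### 5.2 IS ANYTHING LOST?

The earlier routes also compare covariance matrices, and so does ours. Equation (6) is vector-valued, so the same choices of $f$ give $\mathbb E[(G_{\mathrm s}-G_{\mathrm p})(G_{\mathrm p}-g)^\top]=0$. Therefore

$$\operatorname{Cov}(G_{\mathrm s})-\operatorname{Cov}(G_{\mathrm p})=\mathbb E\big[(G_{\mathrm s}-G_{\mathrm p})(G_{\mathrm s}-G_{\mathrm p})^\top\big]\succeq0.$$

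The U-statistic route additionally shows how $V_e$ and $\Delta_N$ depend on $N$. These formulas are not part of Theorem 1, and Appendix A proves them separately.

**Takeaway 2.** The exact risk is useful for choosing the number of rollouts, but the break-even rule does not depend on computing it.

## 6 CONCLUSION

PWPO's budget theorem follows from one sign change in a finite sum, the usual formula for the policy gradient, and arithmetic. The sign change holds with the rest of the batch fixed, which is why shared baselines add no difficulty. Like the original theorem, the result concerns gradient estimation at a fixed on-policy checkpoint, with exact certification and a block count chosen in advance.

## AI USE STATEMENT

An AI system wrote this paper and its proofs. The proofs have not been machine-checked, and no experiments were run.

## A ADDITIONAL PROOFS

This appendix recovers the formulas in Theorem 2 of Anonymous (2027). The proof of Theorem 1 does not use them. We keep the assumptions of Section 4 and write $Y_i=Y(z_i)$.

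### A.1 EXACT VARIANCE REDUCTION

Define $w(z)=p(z)/(p(z)+p(z'))$ and $\omega(z)=w(z)w(z')\|S_{\mathrm s}(z)-S_{\mathrm s}(z')\|^2$.

**Proposition 2 (Noise removed by pairing).**

$$\Delta_N=\frac{\mathbb E[Y^2\omega]}{N}+\frac{\mathbb E[\sigma_x^2\omega]}{N(N-1)}. \tag{A.1}$$

*In particular, the reduction is strict exactly when one of the two numerators is positive.*

*Proof.* Let $D=S_{\mathrm s}-S_{\mathrm p}$. Proposition 1 gives

$$\Delta_N=\frac1{N^2}\sum_{i,k}\mathbb E\big[A_iA_k\langle D(z_i),D(z_k)\rangle\big].$$

Fix $x$. For $k\ne i$, the substitution $z_i\mapsto z_i'$ negates $p(z_i)D(z_i)=\delta(z_i)$ and fixes $A_iA_kD(z_k)$, so the term vanishes. For $k=i$, averaging $A_i^2$ over the other independent rollouts gives $Y_i^2+\sigma_x^2/(N-1)$. This proves Equation (A.1) with $\|D\|^2$ in place of $\omega$.

By Equation (2), $D(z)=w(z')\big(S_{\mathrm s}(z)-S_{\mathrm s}(z')\big)$. Since $w(z)+w(z')=1$,

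$$w(z)\|D(z)\|^2+w(z')\|D(z')\|^2=\omega(z)=\omega(z').$$

Both $Y$ and $\sigma_x^2$ are constant on each pair, so replacing $\|D\|^2$ by $\omega$ changes neither expectation. □

### A.2 EXACT BLOCK RISK

The next formula also appears, for the trajectory score, in Gong et al. (2026) and, at a fixed task, in Han & Hu (2026). The proof applies Hoeffding's (1948) orthogonality argument directly to the terms of Equation (3).

**Proposition 3 (Dependence on the number of rollouts).** *For $e\in\{\mathrm s,\mathrm p\}$,*

$$V_e=\mathbb E\|g_x-g\|^2+\frac{\mathbb E\|YS_e-g_x\|^2}{N}+\frac{\mathbb E\big[\sigma_x^2\|S_e\|^2+\|g_x\|^2\big]}{N(N-1)}. \tag{A.2}$$

*Proof.* Fix $x$, and take expectations given $x$ until the last step. Sign reversal gives $\sum_z\delta(z)=\sum_zY(z)\delta(z)=0$. Thus both scores satisfy $\mathbb ES_e=\sum_z\nabla p(z)=0$ and $\mathbb E[YS_e]=\sum_zY(z)\nabla p(z)=g_x$. With $S_i=S_e(z_i)$,

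$$G_e-g_x=\frac1N\sum_i(Y_iS_i-g_x)-\frac1{N(N-1)}\sum_{i\ne k}Y_kS_i.$$

Each summand averages to zero over any one rollout it involves. Two summands with different index sets are therefore orthogonal, as one sees by averaging first over an index that occurs in only one of them. In the expected squared norm, there remain $N$ copies of $\mathbb E\|Y_1S_1-g_x\|^2$ and $N(N-1)$ copies of each of

$$\mathbb E\|Y_2S_1\|^2=\sigma_x^2\,\mathbb E\|S_e\|^2,\qquad \mathbb E\langle Y_2S_1,Y_1S_2\rangle=\|g_x\|^2.$$

The first kind has coefficient $N^{-2}$, and the other two have coefficient $(N(N-1))^{-2}$. By Equation (7), recentering from $g_x$ to $g$ adds $\|g_x-g\|^2$. Averaging over $x$ gives Equation (A.2). □
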